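# A short proof of the learning rate for interaction laws in systems of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Maggioni, Tang and Zhong showed that the interaction kernel of a system of agents can be learned by least squares from $M$ independent trajectories at the rate $(\log M/M)^{s/(2s+1)}$, whatever the dimension of the state space. We derive this theorem from one deterministic inequality, whose proof needs only the nearest point of a convex set and the Cauchy–Schwarz inequality. No covering numbers, concentration inequalities or eigenvalue bounds are used. The same proof removes the logarithm, improves the dependence on the coercivity constant from $1/c_L$ to $1/\sqrt{c_L}$, and extends to heterogeneous and second order systems. An example shows that the uniform bound on the hypothesis space, assumed in the original analysis, can be neither dropped nor replaced by truncation.

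## 1. Introduction

Many models of particles, animal groups and opinions let each agent respond to the others with a strength that depends only on distance. The state of such a system may have thousands of coordinates, but its law is a single function of one variable, the interaction kernel.

How many trajectories does it take to learn this function? Lu, Maggioni, Tang and Zhong [1, Thm. 3.3] showed that, under a coercivity condition, least squares attains the rate of one-dimensional regression up to a logarithm. The difficulty is that the kernel is never observed directly: each velocity mixes its values at many dependent distances. Their analysis controls the empirical error uniformly over a cover of the hypothesis space.

We give a self-contained proof that needs no uniform control. Add one trajectory to the sample, and then leave out each trajectory in turn. Each omission moves the vector of fitted velocities by a bounded amount. All these displacements lie in one subspace, whose dimension is at most the dimension $D$ of the hypothesis space. As a result, their squared effects on the omitted trajectories add up to $O(D)$, however large $M$ is. Averaging gives the theorem.

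Leave-one-out analysis is an established method in regression [5–9], and the closest argument we know is that of Gonen and Shalev-Shwartz [7]. Our contribution is a shorter form of it, which treats a whole trajectory as one observation, and its application to interaction kernels. The proofs are compared in Sec. 3.3.

## 2. Learning interaction kernels

Let $N>1$ agents in $\mathbb R^d$, with joint state $X=(x_i)_{i=1}^N$, evolve by

$$
\dot x_i=\mathbf f_\phi(X)_i:=\frac1N\sum_{i'=1}^N\phi(r_{ii'})\,(x_{i'}-x_i),\qquad r_{ii'}:=\|x_{i'}-x_i\|. \tag{1}
$$

A *kernel* is a bounded Borel function on $[0,R]$, extended by zero beyond $R$, and $\|\cdot\|_\infty$ is the supremum norm. The true kernel $\phi$ lies in the class $\mathcal K_{R,S}$ of $C^1$ functions on $\mathbb R_+$ supported in $[0,R]$ with $|\phi|+|\phi'|\le S$. The derivative bound serves only to make (1) well posed.

We observe $M$ trajectories $X^1,\dots,X^M$ at times $0=t_1<\dots<t_L=T$. Their initial conditions are independent, with a common law $\mu_0$. As in the theory of [1], velocities are observed too; approximate velocities are treated in Sec. 4.2.

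For each trajectory define the linear map

$$
F_mu:=\frac1{\sqrt{LN}}\big(\mathbf f_u(X^m(t_l))\big)_{l=1}^L\in\mathbb R^{dNL}
$$

on kernels $u$. The empirical error functional is then

$$
\mathcal E_{L,M}(\varphi):=\frac1{LMN}\sum_{l,m,i}\big\|\dot x_i^m(t_l)-\mathbf f_\varphi(X^m(t_l))_i\big\|^2=\frac1M\sum_{m=1}^M\|F_m(\varphi-\phi)\|^2 .
$$

Given a finite-dimensional linear space $\mathcal H_n$ of kernels and a bound $S_0\ge S$, the estimator is

$$
\widehat\phi_n\in\operatorname*{arg\,min}_{\varphi\in\mathcal B_n}\mathcal E_{L,M}(\varphi),\qquad \mathcal B_n:=\{\varphi\in\mathcal H_n:\|\varphi\|_\infty\le S_0\}. \tag{2}
$$

Any measurable choice of minimizer is allowed.

The uniform bound in (2) is a standing convention of [1], although it is not repeated in the statement of their Thm. 3.3. It is introduced in their Supplemental Information (Sec. 7.1 of the arXiv version) and used in their proof. Sec. 5 shows that the theorem is false without it.

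## 3. Learning Theory

### 3.1 Norms adapted to the dynamics

Let $\rho=\rho_T^L$ be the law of $r_{ii'}(t_l)$ when the initial condition is drawn from $\mu_0$, and the index $l$ and the pair $i<i'$ are chosen uniformly. We measure a kernel either directly or through the velocities it produces:

$$
\|u\|_\rho^2:=\int u(r)^2r^2\,d\rho(r),\qquad \|u\|_{\rm vel}^2:=\mathbb E\|F_1u\|^2 .
$$

The first seminorm is the error measure $\|u(\cdot)\cdot\|_{L^2(\rho_T^L)}$ of [1]. In the second, $u$ is held fixed while the trajectory is averaged.

Jensen's inequality in (1) gives

$$
\|F_mu\|^2\le\frac1{LN^2}\sum_{l}\sum_{i\ne i'}u\big(r^m_{ii'}(t_l)\big)^2\,r^m_{ii'}(t_l)^2 ,
$$

and therefore

$$
\|F_mu\|\le R\|u\|_\infty,\qquad \|u\|_{\rm vel}\le\|u\|_\rho\le R\|u\|_\infty . \tag{3}
$$

### 3.2 Learnability: coercivity

To recover a kernel from velocities, one needs the reverse comparison between the two seminorms.

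**Definition 3.1** ([1]). The *coercivity condition* holds on a set $\mathcal H$ of kernels, with constant $c_L>0$, if

$$
c_L\|u\|_\rho^2\le\|u\|_{\rm vel}^2\qquad\text{for all }u\in\mathcal H. \tag{4}
$$

### 3.3 Rates of convergence

**Theorem 3.2.** *Let $\phi\in\mathcal K_{R,S}$. Let $\{\mathcal H_n\}_{n\ge1}$ be linear spaces of kernels such that, for some $c_0,c_1,s>0$,*

$$
\dim\mathcal H_n\le c_0n,\qquad \inf_{\varphi\in\mathcal H_n}\|\varphi-\phi\|_\infty\le c_1n^{-s}.
$$

*Suppose that (4) holds on $\bigcup_n\mathcal H_n$. Then, for all $n,M\ge1$,*

$$
\Big(\mathbb E\|\widehat\phi_n-\phi\|_\rho^2\Big)^{1/2}\le\frac R{\sqrt{c_L}}\left(6c_1n^{-s}+(S+S_0)\sqrt{\frac{c_0n}M}\right). \tag{5}
$$

*Moreover, for $M\ge2$ and $C:=R\big(6c_1+2(S+S_0)\sqrt{c_0}\big)$:*

*(a) if $n=n_*:=\lceil(M/\log M)^{1/(2s+1)}\rceil$, then*

$$
\mathbb E\|\widehat\phi_n-\phi\|_\rho\le\frac C{c_L}\Big(\frac{\log M}M\Big)^{\frac s{2s+1}};
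$$

*(b) if $n=\lceil M^{1/(2s+1)}\rceil$, then*

$$
\mathbb E\|\widehat\phi_n-\phi\|_\rho\le\frac C{\sqrt{c_L}}\,M^{-\frac s{2s+1}}.
$$

Part (a) is Thm. 3.3 of [1], with $n_*$ rounded up to an integer. For $S_0=S$, or $S_0=S+c_1$, the constant depends only on $c_0,c_1,R,S$, as it does there. If $\phi$ is $s$-Hölder, Taylor's theorem shows that piecewise polynomials of degree less than $s$ on $n$ equal intervals meet the dimension and approximation hypotheses.

The proof in [1], given in full in [2], follows Cucker and Smale [10]. It combines Bernstein's inequality with a cover of the hypothesis space to obtain a uniform relative deviation bound. It then estimates the covering numbers and integrates the resulting tail bound.

Miller, Tang, Zhong and Maggioni [3] suggested that the logarithm might be removable by a considerably more complex proof. Wang, Seroussi and Lu [4] removed it in a static model with noise, and proved a matching lower bound. They use a different estimator, further assumptions on the basis and the distribution, fourth-moment estimates and a matrix Chernoff inequality. Part (b) keeps the estimator and hypotheses of [1].

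For scalar regression, Forster and Warmuth [5] and Mourtada, Vaškevičius and Zhivotovskiy [9] obtain bounds of order dimension over sample size from exact leave-one-out formulas. Koren and Levy [6], Gonen and Shalev-Shwartz [7], and Agarwal and Gonen [8] handle convex constraints through stability. From this literature we take the extra sample, the use of convexity to compare fits, and the fact that leverage scores sum to at most the dimension.

The argument of [7] is stated for scalar predictions. It bounds each increment of the loss by a self-bounding inequality, which brings in the condition number of the empirical covariance matrix. It treats singular matrices separately, and then removes the condition number by preconditioning. We avoid these steps by estimating the residual vectors themselves and applying the triangle inequality. This compares square roots of risks. Such a comparison would lose the fast rate under noise of fixed size, but it suffices here because the best risk is already $O(n^{-2s})$.

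### 3.4 A leave-one-out inequality, and the proof of the theorem

The proof rests on the following fact of Euclidean geometry. Write vectors of $(\mathbb R^q)^{M+1}$ in blocks, $v=(v_0,\dots,v_M)$.

**Lemma 3.3.** *Let $\mathcal C\subset(\mathbb R^q)^{M+1}$ be a nonempty compact convex set whose affine hull has dimension $D$. For each $m$, let $v^m$ minimize $\sum_{k\ne m}\|v_k\|^2$ over $\mathcal C$, and suppose that $\|v^m_m\|\le b$. Then*

$$
\big\|(v^0_0,v^1_1,\dots,v^M_M)\big\|\le\min_{v\in\mathcal C}\|v\|+b\sqrt D .
$$

*Proof.* Let $p$ be the point of $\mathcal C$ nearest the origin, and put $w^m:=v^m-p$. By convexity $\langle p,w^m\rangle\ge0$, so

$$
\|w^m\|^2\le\|v^m\|^2-\|p\|^2\le\|v_m^m\|^2\le b^2 .
$$

The middle inequality holds because $\sum_{k\ne m}\|v_k^m\|^2\le\sum_{k\ne m}\|p_k\|^2$.

Let $e^1,\dots,e^D$ be an orthonormal basis of the span of $\mathcal C-p$. Then $w_m^m=\sum_j\langle w^m,e^j\rangle e_m^j$, and Cauchy–Schwarz gives

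$$
\sum_m\|w_m^m\|^2\le\sum_m b^2\sum_j\|e^j_m\|^2=b^2D .
$$

Since $(v_m^m)_m=p+(w_m^m)_m$, the triangle inequality finishes the proof. ∎

**Proof of Theorem 3.2.** We may assume $c_L\le1$. Otherwise (3) and (4) force $\|\cdot\|_\rho$ to vanish on every $\mathcal H_n$, hence also at the uniform limit $\phi$, and the error is zero.

Put $\varepsilon:=c_1n^{-s}$. A best approximation to $\phi$ in $\mathcal H_n$ has norm at most $S+\varepsilon$. Multiplying it by $S/(S+\varepsilon)$ gives $\psi\in\mathcal B_n$ with $\|\psi-\phi\|_\infty\le2\varepsilon$.

Draw one more independent trajectory $X^0$. For $0\le m\le M$, let $\widehat\phi^{(m)}$ be the estimator (2) computed from the $M$ trajectories other than $X^m$. Apply Lemma 3.3 to

$$
\mathcal C:=\big\{(F_k(\varphi-\phi))_{k=0}^M:\varphi\in\mathcal B_n\big\},
$$

with $v^m$ the point given by $\varphi=\widehat\phi^{(m)}$. Here $D\le c_0n$. By (3) we may take $b=R(S+S_0)$, and the point given by $\varphi=\psi$ has norm at most $2R\varepsilon\sqrt{M+1}$. Hence, for every sample,

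$$
\left(\frac1{M+1}\sum_{m=0}^M\big\|F_m(\widehat\phi^{(m)}-\phi)\big\|^2\right)^{1/2}\le\delta:=2R\varepsilon+R(S+S_0)\sqrt{\frac{c_0n}M}. \tag{6}
$$

Each $\widehat\phi^{(m)}$ is independent of $X^m$ and has the law of $\widehat\phi_n$. So every term of the sum has expectation $\mathbb E\|\widehat\phi_n-\phi\|_{\rm vel}^2$, and (6) yields

$$
\mathbb E\|\widehat\phi_n-\phi\|_{\rm vel}^2\le\delta^2 .
$$

Now apply (4) to $\widehat\phi_n-\psi\in\mathcal H_n$, and (3) to $\psi-\phi$:

$$
\|\widehat\phi_n-\phi\|_\rho\le2R\varepsilon+\frac{\|\widehat\phi_n-\psi\|_{\rm vel}}{\sqrt{c_L}}\le\frac{4R\varepsilon+\|\widehat\phi_n-\phi\|_{\rm vel}}{\sqrt{c_L}} .
$$

The root mean square of the right side is at most $(4R\varepsilon+\delta)/\sqrt{c_L}$, which is (5).

Finally let $\lambda=\log M$ in case (a) and $\lambda=1$ in case (b), and put $x:=(M/\lambda)^{1/(2s+1)}$. Then $x\ge1$ and $\lambda\ge\frac12$, so $n=\lceil x\rceil$ satisfies $n^{-s}\le x^{-s}$ and $n/M\le2x/M\le4x^{-2s}$. The right side of (5) is therefore at most $Cx^{-s}/\sqrt{c_L}\le Cx^{-s}/c_L$. Since the mean is at most the root mean square, (a) and (b) follow. ∎

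## 4. Extensions: heterogeneous systems and approximate velocities

### 4.1 Heterogeneous agents, first and second order

Once $c_L\le1$, the proof uses only three properties of the model:

- the maps $F_m$ are linear and i.i.d.;
- both $\|F_mu\|$ and $\|u\|_\rho$ are at most $R\|u\|_\infty$;
- the coercivity condition (4) holds.

It therefore applies to the systems with $K$ types of agents in [1, Sec. 4]. There $u=(u_{kk'})$ is a family of kernels, and we set $\|u\|_\infty=\max_{k,k'}\|u_{kk'}\|_\infty$. Each of the $N_k$ agents of type $k$ has weight $1/N_k$, both in the force and in the error functional. We define $\|u\|_\rho^2$ by summing over ordered pairs of types, each with its own law of distances.

For first order systems the second property holds with $K^{3/2}R$ in place of $R$. Theorem 3.2 follows with this substitution and with $\min(c_L,1)$ in place of $c_L$.

Second order systems also have alignment kernels, which multiply relative velocities and whose errors are weighted by relative speed. Suppose that accelerations are observed, that the other forces are known, and that relative speeds are at most $V$. The same conclusion then holds with $K^{3/2}(R+V)$, provided (4) holds jointly for the energy and alignment kernels.

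### 4.2 Approximate velocities

Suppose that the normalized velocity data are $F_m\phi+\eta_m$, where $\|\eta_m\|\le\eta$ and the pairs $(X^m,\eta_m)$ are i.i.d. This covers finite differences. Apply Lemma 3.3 to $\mathcal C-(\eta_k)_k$, with $b+\eta$ in place of $b$. The right side of (6) increases by $\eta(2+\sqrt{c_0n/M})$, so (5) holds with the additional term $\eta(2+\sqrt{c_0n/M})/\sqrt{c_L}$.

## 5. Example: the uniform bound is needed

In ordinary regression one may minimize over a whole linear space and truncate afterwards [11, Thm. 11.3]. In [1], truncation is the reason given for assuming a bounded hypothesis space. For interaction kernels the two procedures can behave differently, because values of the kernel at different distances may cancel in the observations.

**Proposition 5.1.** *For every $s>0$ there are $\phi$, $\mu_0$ and $\{\mathcal H_n\}$ satisfying the hypotheses of Theorem 3.2 with the following property. With probability tending to one as $M\to\infty$, the functional $\mathcal E_{L,M}$ has a unique minimizer $\widetilde\phi$ over the whole space $\mathcal H_{n_*}$, and $\|\widetilde\phi-\phi\|_\rho^2\ge\frac13$. The same lower bound holds after truncating $\widetilde\phi$ to $[-S,S]$.*

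The example has three agents on a line and is given in the Supplemental Information. Its coercivity comes from large values at rarely observed distances. Rare design points are a familiar obstruction for linear predictors [12]; here, cancellation makes truncation fail as well.

## 6. Discussion and Conclusion

The learning rate of [1] follows from inequality (6), which holds for every collection of trajectories. Independence is used once, to take its expectation. Coercivity is used once, to pass from velocities to kernels. Dependence between agents and between observation times plays no role, since each trajectory occupies a single block.

The argument gives upper bounds in mean square. It does not give the exponential tail bounds that the covering method also provides, and we claim no minimax lower bound for noiseless observations.

## Supplemental Information

**Proof of Proposition 5.1.** Take $d=1$, $N=3$, $L=1$ and $R=4$. Let $\phi$ be a $C^1$ function supported in $[\frac52,\frac72]$ with $\phi(3)=1$. Choose $S$ with $\phi\in\mathcal K_{R,S}$, so that $S\ge1$.

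Let $\mu_0$ give mass $\frac14$ to each of $(0,1,2)$ and $(0,3,10)$, and mass $2^{-k-1}$ to $(0,2^{-k},10)$ for each $k\ge1$. For any kernel $u$ and $0<a\le3$,

$$
\mathbf f_u(0,1,2)=\frac{u(1)+2u(2)}3\,(1,0,-1),\qquad \mathbf f_u(0,a,10)=\frac{a\,u(a)}3\,(1,-1,0). \tag{7}
$$

The distances in $[0,R]$ that occur form the set $\Gamma=\{1,2,3\}\cup\{2^{-k}:k\ge1\}$. For $a\in\Gamma$, choose a continuous $\tau_a:[0,R]\to[0,1]$ equal to $1$ at $a$ and to $0$ on the rest of $\Gamma$. With $\varepsilon_n:=n^{-s}$, let $\mathcal H_n$ be spanned by

$$
g_n:=\phi+\varepsilon_n\tau_1,\qquad h_n:=(2-\varepsilon_n)\tau_1-\tau_2+4^n\tau_{2^{-n}} .
$$

The dimension and approximation hypotheses hold with $c_0=2$ and $c_1=1$.

To check coercivity, let $u=\alpha g_n+\beta h_n$. Then

$$
u(1)=\varepsilon_n\alpha+(2-\varepsilon_n)\beta,\qquad u(2)=-\beta,\qquad u(3)=\alpha,\qquad u(2^{-n})=4^n\beta,
$$

and $u$ vanishes on the rest of $\Gamma$. Put $Q:=\frac94\alpha^2+2^{n-1}\beta^2\ge\alpha^2+\beta^2$. Since $u(1)^2\le4Q$,

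$$
3\|u\|_\rho^2=\tfrac12u(1)^2+u(2)^2+Q\le4Q .
$$

The configurations $(0,a,10)$ alone contribute $\frac2{27}Q$ to $\|u\|_{\rm vel}^2$, by (7). Hence (4) holds on every $\mathcal H_n$ with $c_L=\frac1{18}$.

Consider the event that the sample contains $(0,1,2)$ and $(0,3,10)$ but not $(0,2^{-n},10)$. Its probability is at least $1-2(3/4)^M-M2^{-n-1}$, which tends to one when $n=n_*$. On this event, (7) shows that $\mathcal E_{L,M}(u)=0$ exactly when $\alpha=1$ and $\varepsilon_n(\alpha-\beta)=0$. The unique minimizer is therefore $\widetilde\phi=g_n+h_n$.

Now $\widetilde\phi(2)=-1$, and truncation to $[-S,S]$ leaves this value unchanged. Since $\phi(2)=0$ and $\rho(\{2\})=\frac1{12}$, the squared error is at least $\frac4{12}=\frac13$ in both cases. ∎

## References

[1] F. Lu, M. Maggioni, S. Tang, M. Zhong. Nonparametric inference of interaction laws in systems of agents from trajectory data. arXiv:1812.06003; *Proc. Natl. Acad. Sci. USA* 116 (2019).

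[2] F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. *J. Mach. Learn. Res.* 22 (2021); arXiv:1910.04832.

[3] J. Miller, S. Tang, M. Zhong, M. Maggioni. Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.

[4] X. Wang, I. Seroussi, F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.

[5] J. Forster, M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64 (2002).

[6] T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. *Advances in Neural Information Processing Systems* 28 (2015).

[7] A. Gonen, S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011.

[8] N. Agarwal, A. Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268.

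[9] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.

[10] F. Cucker, S. Smale. On the mathematical foundations of learning. *Bull. Amer. Math. Soc.* 39 (2002).

[11] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[12] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* 16 (2015).
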